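# Well-Founded History Rankings and the Exact Width of Patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger, Lehmann and Schlechta characterized the update operators that come from a ranking of histories, for a finite set $X$ of models and a fixed number $n$ of observations. We characterize the operators that come from a well-founded ranking, for $X$ of any cardinality and for all finite lengths at once, with or without a preference for sub-histories. We assume that the domain contains the smallest observation sequence compatible with any two competing histories. For finite $X$ and $n\ge3$, we also determine how many members the "patches" of the original theorem must be allowed to have: $n-1$ if $|X|\ge3$, and $n-2$ if $|X|=2$. This settles the question left open by those authors. For $n\ge3$ and $2\le|X|<\infty$, their patch-free conditions are complete exactly when $n=3$ and $|X|=2$.

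## 1 Introduction

### 1.1 Overview

An agent learns that the world was first in a set $A_1$ of models, then in $A_2$, and so on up to $A_n$. It ranks the histories in $A_1\times\dots\times A_n$ and believes that the present state is the endpoint of a best one. We see these endpoints, but neither the ranking nor the earlier parts of the best histories. The problem is to recognize the operators that arise in this way.

Berger, Lehmann and Schlechta solved it for a finite universe $X$ and a fixed length $n$ [BLS, Theorem 3.2]. Their conditions use *patches*, which are families of up to $n-1$ observation sequences. Their theorem omits the preference for sub-histories, or inertia, that belongs to their semantics. They ask for which $n$ and $|X|$ patches can be replaced by binary unions.

We improve their theorem in two directions.

First, we remove finiteness, for well-founded rankings and for domains containing the spans defined in Section 1.3 (Theorem 3.2). We also identify all the well-founded rankings that represent a given operator. This allows us to add inertia and to treat all lengths together (Theorem 3.3). Conditions of a new kind are unavoidable: in an infinite universe, conditions whose violations are witnessed by finitely many values of the operator do not suffice (Proposition 3.1).

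Second, for every finite $X$ and every $n$, we find the least bound on the size of patches under which the original theorem remains true (Theorem 4.1). The open question is the case where the bound is one (Corollary 4.1).

Section 2 collects properties of representable operators. Sections 3 and 4 contain the two groups of results.

### 1.2 Distances and Histories

For $n=2$, a ranking of histories is a pseudo-distance. Lehmann, Magidor and Schlechta [LMS] characterized the resulting operators for symmetric pseudo-distances in any universe, and for arbitrary ones in a finite universe. They report a result of Areces and Becher for the infinite non-symmetric case, which uses single models and existential conditions. We know that result only through their report, and we claim no priority for a characterization when $n=2$. Longer histories do not reduce directly to pairs, because a union of products is usually not a product.

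Schlechta [Sch] and Ben-Naim [BN] showed that universal conditions of bounded size cannot characterize distance operators. We borrow two devices from their "hamster wheel" examples. One is to give the best rank to everything outside a chosen configuration and then alter the operator inside it. The other is to exhibit a non-representable operator that agrees locally with representable ones.

Building a ranking from revealed comparisons that have no strict cycle is the classical method of Richter [Ri] and Suzumura [Su]. Our comparisons were suggested by the induction in the completeness proof of [BLS], which shrinks an observation sequence around a given history.

### 1.3 Basic Definitions and Notation

Let $X$ be a non-empty set of models. A *history* is a non-empty finite sequence $h=(h_1,\dots,h_n)$ of models. Its *endpoint* is $e(h)=h_n$. A sequence of observations is identified with a *box*, that is, a product $\sigma=\sigma_1\times\dots\times\sigma_n$ of non-empty subsets of $X$, with $n\ge1$. The *span* of two histories of equal length is the smallest box containing both:
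$$\langle g,h\rangle=\{g_1,h_1\}\times\dots\times\{g_n,h_n\}.$$

**Definition 1.1.** A *domain* is a set $\mathcal D$ of boxes, possibly of different lengths, such that $g,h\in\sigma\in\mathcal D$ implies $\langle g,h\rangle\in\mathcal D$. An *operator* on $\mathcal D$ assigns to each $\sigma\in\mathcal D$ a non-empty subset $[\sigma]$ of its last factor.

The set $\mathcal D_n$ of all boxes of length $n$ is a domain, and so is the set $\mathcal D_*$ of all boxes. So is the set of boxes whose factors are definable by theories of a classical propositional language. If the language is infinite, single formulas do not give a domain in this sense.

**Definition 1.2.** A *ranking* is a map $r$ from $\bigcup\mathcal D$ to a totally ordered set. It is *well-founded* if its range is well-ordered. Let $\min_r\sigma$ be the set of histories of least rank in $\sigma$, and put $[\sigma]_r=e(\min_r\sigma)$. The ranking *represents* the operator if $[\sigma]=[\sigma]_r$ for all $\sigma\in\mathcal D$.

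Well-foundedness is part of the semantics in [BLS, Section 1.4]. It is automatic on $\mathcal D_n$ when $X$ is finite.

## 2 Some Properties of Representable Operators

In Lemmas 2.1–2.3, $r$ is a ranking that represents $[\;]$.

**Lemma 2.1.** If $\tau\subseteq\sigma$ are in $\mathcal D$ and $\tau$ meets $\min_r\sigma$, then $[\tau]=e(\tau\cap\min_r\sigma)\subseteq[\sigma]$.

Indeed, the two boxes have the same least rank. On $\mathcal D_n$ and $\mathcal D_*$ this gives the disjunction property of [BLS, Lemma 2.5]:

> **(Disj)** If $\sigma$ and $\sigma'$ differ in only one factor, then $[\sigma\cup\sigma']$ is $[\sigma]$, $[\sigma']$ or $[\sigma]\cup[\sigma']$.

The next property says that each possible outcome already appears in a comparison of two histories, one of which may be prescribed. For $h\in\sigma\in\mathcal D$ put
$$U(\sigma,h)=\bigcup\bigl\{[\langle g,h\rangle] : g\in\sigma,\ [\langle g,h\rangle]\subseteq[\sigma]\bigr\}.$$

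> **(Span)** $[\sigma]=U(\sigma,h)$ whenever $h\in\sigma\in\mathcal D$.

**Lemma 2.2.** The operator satisfies (Span).

*Proof.* For $g\in\min_r\sigma$, Lemma 2.1 gives $e(g)\in[\langle g,h\rangle]\subseteq[\sigma]$. ∎

A span usually contains many histories, so its value need not tell us how its two generators compare. There are two situations in which it does.

**Definition 2.1.** Let $[\;]$ be any operator, and let $g\ne h$ and $\beta=\langle g,h\rangle\in\mathcal D$. Call a box $\tau$ *intermediate* if $h\in\tau\subsetneq\beta$. There is

1. a *weak step* from $g$ to $h$ if $e(g)\in[\beta]$ and $e(g)\notin[\tau]$ for every intermediate $\tau$;
2. a *strict step* from $g$ to $h$ if $e(h)\notin[\beta]$ and $e(h)\in[\tau]$ for every intermediate $\tau$.

We write $g\to h$ if at least one of the two holds. A ranking *respects the steps* if $r(g)\le r(h)$ for every step, with $r(g)<r(h)$ for every strict step.

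The intermediate boxes are the spans $\langle g',h\rangle$ with $g'\in\beta\setminus\{g\}$, so they belong to $\mathcal D$. One of them is $\{h\}$. For either kind of step, $e(g)\ne e(h)$ and $e(g)\in[\beta]$.

**Lemma 2.3.** The ranking $r$ respects the steps.

*Proof.* For a weak step, choose $g'\in\min_r\beta$ with $e(g')=e(g)$. By Lemma 2.1, $e(g)\in[\langle g',h\rangle]$. So this span is not intermediate, and $g'=g$. Hence $r(g)\le r(h)$.

For a strict step, choose any $g'\in\min_r\beta$. Then $[\langle g',h\rangle]\subseteq[\beta]$ omits $e(h)$, so again $g'=g$. Also $h\notin\min_r\beta$, so $r(g)<r(h)$. ∎

The last lemma of this section does not assume representability.

**Lemma 2.4.** If $X$ is finite, an operator on $\mathcal D_n$ or $\mathcal D_*$ that satisfies (Disj) also satisfies (Span).

*Proof.* Let $h\in\sigma$ and $c\in[\sigma]$. We show that $c\in U(\sigma,h)$ by induction on $|\sigma|$. If no factor has more than two elements, $\sigma$ is itself a span $\langle g,h\rangle$. Otherwise some $\sigma_i$ contains two models other than $h_i$. Deleting one or the other gives two smaller boxes that contain $h$ and have union $\sigma$. By (Disj), one of them, $\tau$, satisfies $c\in[\tau]\subseteq[\sigma]$. Then $c\in U(\tau,h)\subseteq U(\sigma,h)$. ∎

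## 3 A Representation Theorem for Arbitrary Universes

### 3.1 Introduction

We first recall the finite theorem and show that conditions of its kind cannot work in an infinite universe. We then prove the general theorem, and finally add inertia.

### 3.2 The Finite Theorem

Consider an operator on $\mathcal D_n$, with $n\ge2$. We state the conditions of [BLS] with a parameter $k\ge1$, which will be needed in Section 4.

**Definition 3.1.** Let $\tau\subsetneq\sigma$ with $\tau_n=\sigma_n$, and let $I=\{i:\tau_i\ne\sigma_i\}$. A *patch* to $\sigma$ from $\tau$ is a family $(\pi^i)_{i\in I}$, where $\pi^i$ is obtained from $\sigma$ by replacing $\sigma_i$ with a set $B_i$ such that $\tau_i\cup B_i=\sigma_i$. Its *width* is $|I|$. It is *tight* if $B_i=\sigma_i\setminus\tau_i$ for all $i\in I$.

Thus $\sigma=\tau\cup\bigcup_i\pi^i$.

**Definition 3.2.** The relation $R=R_k$ consists of the following pairs, where $\tau\subseteq\sigma$.

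- **(R1)** $\sigma R\tau$.
- **(R2)** $\tau R\sigma$, if the boxes agree in their first $n-1$ factors and $[\sigma]\cap\tau_n\neq\emptyset$.
- **(R3)** $\tau R\sigma$, if some patch of width at most $k$ to $\sigma$ from $\tau$ violates
$$\bigcap_i[\pi^i]\subseteq[\sigma]\subseteq\bigcup_i[\pi^i].\tag{1}$$

Write $R^*$ for the transitive closure. The conditions are:

> **(Cover$_k$)** $[\sigma]\subseteq[\tau]\cup\bigcup_i[\pi^i]$ for every patch of width at most $k$ to $\sigma$ from $\tau$.
>
> **(Loop$_k$)** If $\tau\subseteq\sigma$ and $\tau R^*\sigma$, then $[\tau]\subseteq[\sigma]$.

The *tight version* admits only tight patches in (R3) and (Cover$_k$). The *relaxed version* admits all patches. Increasing $k$, or passing to the relaxed version, can only strengthen the conditions.

**Theorem 3.1** ([BLS, Theorem 3.2]). For finite $X$, an operator on $\mathcal D_n$ is representable iff it satisfies the tight version of (Cover$_{n-1}$) and (Loop$_{n-1}$).

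Our proofs do not use this theorem.

### 3.3 Finitary Conditions are not Enough

Call a condition *finitary* if, whenever an operator violates it, there is a finite set of boxes such that every operator with the same values on those boxes violates it too. The conditions of Section 3.2 are finitary, although they involve loops of unbounded length.

**Proposition 3.1.** Let $\mathcal Y$ be a family of non-empty subsets of $X$. Suppose it contains all sets with one or two elements, and an infinite set $A$ that omits two models $0,1$. Let $n\ge2$, and let $\mathcal D$ consist of the boxes of length $n$ with factors in $\mathcal Y$. There is an operator on $\mathcal D$ that no ranking represents, but that agrees on each finite set of boxes with the operator of a three-valued ranking.

*Proof.* Take a non-principal ultrafilter $\mathcal U$ on $X$ with $A\in\mathcal U$. Writing $B=\sigma_{n-1}$ and $C=\sigma_n$, put
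$$[\sigma]=\begin{cases}B\cap C&\text{if }B\cap C\ne\emptyset,\\ \{1\}&\text{if }B\cap C=\emptyset,\ B\in\mathcal U,\ 1\in C,\\ C&\text{otherwise.}\end{cases}$$
Given finitely many boxes, there is $u\in A$ such that $u\in B\iff B\in\mathcal U$ for each of their sets $B$. Give $h$ rank $0$ if $h_{n-1}=h_n$, rank $1$ if $(h_{n-1},h_n)=(u,1)$, and rank $2$ otherwise. This yields the required values on the given boxes.

The box $A^{n-1}\times\{0,1\}$ has value $\{1\}$. Each of its histories $h$ lies in the sub-box $\{h_1\}\times\dots\times\{h_{n-1}\}\times\{0,1\}$, which has value $\{0,1\}$. By Lemma 2.1, no ranking represents the operator. ∎

This operator satisfies every finitary condition that holds for all well-founded rankings. So no set of finitary conditions characterizes representability on such a domain, with or without well-foundedness. In [LMS, Section 1.1.1], a characterization of the infinite non-symmetric case by universal conditions is left open. If "universal" is read as finitary, as their own conditions are, the case $n=2$ shows that there is none.

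### 3.4 The Theorem

We need one further condition, together with its finite form.

> **(Chain)** No infinite sequence $\dots\to h^2\to h^1\to h^0$, with repetitions allowed, contains infinitely many strict steps.
>
> **(Cycle)** No cycle of steps contains a strict step.

(Chain) implies (Cycle). The two are equivalent when there are finitely many histories.

**Theorem 3.2.** Let $X$ have any cardinality, and let $[\;]$ be an operator on a domain $\mathcal D$.

1. The operator is represented by a well-founded ranking iff it satisfies (Span) and (Chain).
2. If it satisfies (Span), the well-founded rankings that represent it are exactly those that respect its steps.

*Proof.* Soundness follows from Lemmas 2.2 and 2.3, since a sequence violating (Chain) would give infinitely many strictly decreasing ranks. For completeness we use two lemmas. The first is standard.

**Lemma 3.1.** Suppose a set of steps, some of them marked strict, satisfies (Chain). Then an ordinal-valued ranking respects these steps.

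*Proof.* Write $g\ll h$ if some finite path from $g$ to $h$ contains a strict step. By (Chain), $\ll$ is well-founded. Put $r(h)=\sup\{r(g)+1:g\ll h\}$. If $g\to h$, then $f\ll g$ implies $f\ll h$, so $r(g)\le r(h)$. If the step is strict, then $g\ll h$, so $r(g)<r(h)$. ∎

**Lemma 3.2.** Suppose $r$ respects the steps of an operator. If $h\in\min_r\sigma$ and $g\in\sigma$, then
$$e(h)\in[\langle g,h\rangle]\subseteq[\sigma]_r.$$

*Proof.* There are finitely many boxes between $\{h\}$ and $\langle g,h\rangle$. Each has the form $\langle g',h\rangle$ with $g'\in\sigma$.

Suppose $e(h)\notin[\langle g,h\rangle]$, and take a minimal such box whose value omits $e(h)$. Then $g'\ne h$, and minimality gives a strict step from $g'$ to $h$. So $r(g')<r(h)$, a contradiction.

Now let $c\in[\langle g,h\rangle]$. If $c=e(h)$, then $c\in[\sigma]_r$. Otherwise take a minimal such box whose value contains $c$. Its last factor is $\{e(g'),e(h)\}$, so $c=e(g')$. Minimality gives a weak step from $g'$ to $h$. Hence $g'\in\min_r\sigma$ and $c\in[\sigma]_r$. ∎

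Assume (Span), and let $r$ be a well-founded ranking that respects the steps. For $\sigma\in\mathcal D$ the set $\min_r\sigma$ is non-empty. Let $h$ be any of its members. By Lemma 3.2,
$$[\sigma]=U(\sigma,h)\subseteq[\sigma]_r.$$
As $U(\sigma,h)$ is non-empty, some $g\in\sigma$ satisfies $[\langle g,h\rangle]\subseteq[\sigma]$. The same lemma then gives $e(h)\in[\sigma]$. Since $h$ was arbitrary, $[\sigma]_r\subseteq[\sigma]$. This proves part 2, and Lemma 3.1 completes part 1. ∎

With Lemma 2.4 we obtain a finite theorem without patches. Its loop condition concerns the $|X|^n$ histories, whereas that of Theorem 3.1 concerns the $(2^{|X|}-1)^n$ boxes.

**Corollary 3.1.** For finite $X$, an operator on $\mathcal D_n$ is representable iff it satisfies (Disj) and (Cycle).

In an infinite language, the agent's beliefs determine only the closure $\operatorname{cl}Y=\operatorname{Mod}(\operatorname{Th}(Y))$ of the set $Y$ of best endpoints. We need not assume that $Y$ is definable.

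**Corollary 3.2.** Let $X$ be the set of models of a classical propositional language, and let $\mathcal D$ be a domain whose boxes have factors definable by theories. There is a well-founded $r$ with $[\sigma]=\operatorname{cl}[\sigma]_r$ for all $\sigma$ iff (Chain) holds and $[\sigma]=\operatorname{cl}U(\sigma,h)$ whenever $h\in\sigma\in\mathcal D$.

*Proof.* Suppose $r$ exists. Finite sets are closed, so $[\;]$ and $[\;]_r$ agree on spans and have the same steps. This gives (Chain). The proof of Lemma 2.2 gives $[\sigma]_r\subseteq U(\sigma,h)\subseteq[\sigma]$, and we take closures.

Conversely, take $r$ from Lemma 3.1. Each $U(\sigma,h)$ is non-empty. As in the proof of the theorem, $U(\sigma,h)\subseteq[\sigma]_r\subseteq[\sigma]$ for $h\in\min_r\sigma$. Take closures again. ∎

### 3.5 Inertia

We recall the semantics of [BLS, Section 1.4]. A history $f$, of any length, *explains* $\sigma_1\times\dots\times\sigma_n$ if $f_{i_j}\in\sigma_j$ for all $j$, for some indices $i_1\le\dots\le i_n$. Call a ranking of all histories *inertial* if it is well-founded and $r(g)<r(h)$ whenever $g$ is a proper subsequence of $h$. Subsequences need not be contiguous. Let $[\sigma]^r$ be the set of endpoints of the histories of least rank among those that explain $\sigma$.

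Let $\bar h$ be obtained from $h$ by collapsing each run of equal consecutive models to a single model.

**Definition 3.3.** There is an *inertial step* from $g$ to $h$ if $\bar g$ is a subsequence of $\bar h$. It is strict if $\bar g\ne\bar h$.

**Theorem 3.3.** Let $\mathcal D$ be a domain containing $\{h\}$ for every history $h$. An operator on $\mathcal D$ equals $[\;]^r$ for some inertial $r$ iff it satisfies (Span), and its steps together with the inertial steps satisfy (Chain). If $X$ is finite and $\mathcal D=\mathcal D_*$, one may replace (Span) by (Disj) and (Chain) by (Cycle).

*Proof.* A history $f$ explains $\sigma$ iff $\bar h$ is a subsequence of $f$ for some $h\in\sigma$. For inertial $r$, the best explanations are therefore the best members of $\{\bar h:h\in\sigma\}$. Since $e(\bar h)=e(h)$, the ranking $h\mapsto r(\bar h)$ represents $[\;]^r$. It is well-founded and respects the inertial steps. Lemmas 2.2 and 2.3 now give soundness.

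For completeness, Lemma 3.1 provides an ordinal-valued $s$ that respects both sets of steps. It represents the operator by Theorem 3.2, and $s(h)=s(\bar h)$. Put
$$r(h)=\bigl(s(h),\,|h|-|\bar h|\bigr),$$
ordered lexicographically. If $g$ is a proper subsequence of $h$, then $\bar g$ is a subsequence of $\bar h$. Either $\bar g\ne\bar h$ and $s(g)<s(h)$, or $\bar g=\bar h$ and the second component gives $r(g)<r(h)$. So $r$ is inertial. As $r(\bar h)=(s(h),0)$, we have $[\;]^r=[\;]_s=[\;]$.

Let $X$ be finite and $\mathcal D=\mathcal D_*$. In view of Section 2, it remains to derive (Chain) from (Cycle). Suppose $\dots\to h^1\to h^0$ has infinitely many strict steps. Choose infinitely many indices, any two of them separated by a strict step. Higman's lemma [Hi] states that in any infinite sequence of words over a finite alphabet, some word is a subsequence of a later one. Hence there is an inertial step $h^p\to h^q$ for two chosen indices $p<q$. It closes a cycle containing a strict step. ∎

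## 4 The Exact Width of Patches

### 4.1 The Theorem

In this section $X$ is finite, $n\ge2$, and all operators are defined on $\mathcal D_n$. For $|X|=1$ there is only one operator, and it is representable.

**Theorem 4.1.** Let $|X|\ge2$ and $k\ge1$. In either the tight or the relaxed version, (Cover$_k$) and (Loop$_k$) characterize the representable operators iff
$$k\ \ge\ \begin{cases}n-1&\text{if }|X|\ge3,\\ n-2&\text{if }|X|=2.\end{cases}$$

We prove soundness of the relaxed version, then completeness of the tight version in the stated range. Finally we refute the relaxed version just below that range.

### 4.2 Soundness

We prove soundness in a form that will also serve for the counter-examples.

**Definition 4.1.** A *core* of $\sigma$ is a non-empty set $M\subseteq\sigma$ such that $[\rho]=e(M\cap\rho)$ for every box $\rho\subseteq\sigma$ that meets $M$. A *level function* is a map $d$ from boxes to integers such that $\tau\subseteq\sigma$ implies $d(\sigma)\le d(\tau)$, with $[\tau]\subseteq[\sigma]$ in case of equality.

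**Lemma 4.1.** Let $d$ be a level function, and suppose every box has a core. Suppose also that, whenever $\tau\subseteq\sigma$ differ in at most $k$ factors and $d(\sigma)<d(\tau)$, some core of $\sigma$ misses $\tau$. Then the relaxed (Cover$_k$) and (Loop$_k$) hold.

*Proof.* Let $M$ be a core of $\sigma$. Then $[\sigma]=e(M)$, and each member of $M$ lies in $\tau$ or in a member of the patch. This gives (Cover$_k$).

If $M$ misses $\tau$, then (R2) does not apply to $\tau$ and $\sigma$. Moreover, any patch covers $M$, which gives the second inclusion of (1). Some $\pi^i$ meets $M$, so $[\pi^i]\subseteq[\sigma]$, which gives the first. Thus (R3) does not apply either.

Consequently $\rho R\rho'$ always implies $d(\rho)\le d(\rho')$. If $\tau\subseteq\sigma$ and $\tau R^*\sigma$, then $d(\tau)=d(\sigma)$, and so $[\tau]\subseteq[\sigma]$. ∎

If $r$ represents the operator, we may take its values to be integers. Let $d(\sigma)$ be the least rank in $\sigma$. By Lemma 2.1, Lemma 4.1 applies for every $k$ with the cores $\min_r\sigma$.

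### 4.3 Completeness

Assume the tight (Cover$_k$) and (Loop$_k$). Let $d(\sigma)$ be the number of boxes $\rho$ with $\rho R^*\sigma$. Then $\sigma R\tau$ implies $d(\sigma)\le d(\tau)$, and equality implies $\tau R^*\sigma$. So $d$ is a level function.

Call $\tau\subseteq\sigma$ *optimal in* $\sigma$ if $d(\tau)=d(\sigma)$. The following facts are immediate from the conditions.

- **(O1)** If $\tau$ is optimal in $\sigma$ and $\tau\subseteq\rho\subseteq\sigma$, then $\rho$ is optimal in $\sigma$ and $[\tau]\subseteq[\rho]\subseteq[\sigma]$.
- **(O2)** If (R2) or (R3) gives $\tau R\sigma$, then $\tau$ is optimal in $\sigma$.
- **(O3)** If $\sigma$ is split into disjoint boxes $\tau,\tau'$ along a factor $i<n$, then $[\sigma]\subseteq[\tau]\cup[\tau']$. If also $[\sigma]\ne[\tau']$, then $\tau$ is optimal in $\sigma$.

**Lemma 4.2.** The operator satisfies (Disj).

*Proof.* Let $\sigma=\tau\cup\tau'$, where $\tau$ and $\tau'$ differ only in factor $i$. We may assume that both are proper sub-boxes.

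Let $i=n$. For $c\in[\sigma]\cap\tau_n$, the box $\sigma_1\times\dots\times\sigma_{n-1}\times\{c\}$ is optimal in $\sigma$. By (O1), $c\in[\tau]\subseteq[\sigma]$. So $[\tau]=[\sigma]\cap\tau_n$ whenever the latter set is non-empty. The same holds for $\tau'$, and (Disj) follows.

Let $i<n$. If $\tau$ is not optimal in $\sigma$, neither is its sub-box $\sigma\setminus\tau'$, so $[\sigma]=[\tau']$ by (O3). The case of $\tau'$ is symmetric. If both are optimal, then $[\tau]\cup[\tau']\subseteq[\sigma]$. For $c\in[\sigma]\setminus[\tau]$, (O3) shows that $\sigma\setminus\tau$ is optimal and that $c\in[\sigma\setminus\tau]$. By (O1), $c\in[\tau']$. ∎

By Lemma 2.4 and Theorem 3.2, it is now enough to find a ranking that respects the steps.

**Lemma 4.3.** Let $g\to h$ and $\beta=\langle g,h\rangle$. Let $\tau$ be a box with $g\in\tau\subseteq\beta$ and $\tau_n=\beta_n$, differing from $\beta$ in at most $k$ factors. Then $\tau$ is optimal in $\beta$, and $e(g)\in[\tau]$.

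*Proof.* This is clear if $\tau=\beta$. Otherwise all members $\pi^i$ of the tight patch to $\beta$ from $\tau$ are intermediate. For a weak step, $e(g)\in[\beta]\setminus\bigcup_i[\pi^i]$, so (R3) and (Cover$_k$) give the two claims. For a strict step, $e(h)\in\bigcap_i[\pi^i]\setminus[\beta]$. So $\tau$ is optimal by (R3), and $\emptyset\ne[\tau]\subseteq[\beta]=\{e(g)\}$. ∎

Take $\tau=\{g_1\}\times\dots\times\{g_{n-1}\}\times\beta_n$ and then apply (R2). This shows that
$$d(\{g\})=d(\beta)\quad\text{if $g,h$ differ in at most $k$ of the first $n-1$ places.}\tag{2}$$
Since $d$ is a level function, every step also satisfies
$$d(\beta)\le d(\{h\}),\quad\text{strictly if the step is strict.}\tag{3}$$
If $k\ge n-1$, the ranking $h\mapsto d(\{h\})$ therefore respects the steps. This recovers Theorem 3.1.

It remains to treat $|X|=2$ and $k=n-2\ge1$. Here (2) covers all steps except those with span $X^n$. We deal with these by improving the ranks of certain histories.

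For $v\in X^{n-1}$ let $\hat v=\{v\}\times X$. An *edge at* $v$ is a box $\hat v\cup\hat w$, where $w$ differs from $v$ in exactly one place. Call $v$ *flat* if every edge at $v$ has value $[\hat v]$. Call $h=(v,c)$ *promoted* if $v$ is flat and $c\in[\hat v]$. Define
$$r(h)=\begin{cases}\max\{d(\varepsilon):\varepsilon\text{ is an edge at }v\}&\text{if $h$ is promoted,}\\ d(\{h\})&\text{otherwise.}\end{cases}$$
In both cases $r(h)\le d(\{h\})$. Fix a step $g\to h$ with span $\beta$.

*First we show that $r(g)\le d(\beta)$.* By (2), we may assume $\beta=X^n$. Write $g=(v,c)$. By Lemma 4.3, every edge at $v$ is optimal in $\beta$ and has $c$ in its value. If $v$ is flat, then $g$ is promoted and $r(g)=d(\beta)$.

Otherwise some edge $\varepsilon=\hat v\cup\hat w$ has $[\varepsilon]\ne[\hat v]$. By (O3), $\hat w$ is optimal in $\varepsilon$, hence in $\beta$. Let $i$ be the place where $v$ and $w$ differ, so that $w_i=h_i$. The box $\rho=\{f\in X^n:f_i=h_i\}$ is intermediate and contains $\hat w$. By (O1),
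$$[\hat w]\subseteq[\rho]\subseteq[\beta].$$
The second inclusion rules out a strict step. So the step is weak, $c\notin[\rho]$, and thus $c\notin[\hat w]$. By (O3), $\hat v$ is optimal in $\varepsilon$ and $c\in[\hat v]$. By (R2), $d(\{g\})=d(\beta)$, as required.

*Now we compare $r(g)$ with $r(h)$.* If $h$ is not promoted, (3) suffices. Suppose $h=(u,c')$ is promoted.

If $\beta\ne\hat u$, then $\beta$ contains an edge $\varepsilon$ at $u$, and $d(\beta)\le d(\varepsilon)\le r(h)$. Equality throughout would give $c'\in[\varepsilon]\subseteq[\beta]$, which is impossible for a strict step.

If $\beta=\hat u$, then both $e(g)$ and $e(h)$ belong to $[\hat u]$. The step is not strict, $g$ is promoted too, and $r(g)=r(h)$.

So $r$ respects the steps, and completeness is proved.

### 4.4 Narrower Patches are not Enough

Two of our three counter-examples differ from a representable operator in a single value. The following lemma serves for both.

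**Lemma 4.4.** Let $r$ take values in the non-negative integers, and put $V=\{h:r(h)>0\}$. Let $[\;]$ agree with $[\;]_r$ except on one box $K\subseteq V$. Suppose certain boxes contained in $V$ are declared *special*. These include $K$, every box of least rank $1$, and every box within $V$ that contains a special box. Assume that, for each special $\sigma$:

- **(a)** $[\tau]\subseteq[\sigma]$ for every special $\tau\subseteq\sigma$;
- **(b)** $\sigma$ has a core, and each non-special $\tau\subseteq\sigma$ differing from $\sigma$ in at most $k$ factors misses some core of $\sigma$.

Then the relaxed (Cover$_k$) and (Loop$_k$) hold.

*Proof.* Let $d(\sigma)=1$ if $\sigma$ is special, and let $d(\sigma)$ be the least rank in $\sigma$ otherwise. Then $d(\sigma)$ never exceeds that least rank, and only special boxes have $d=1$. Enlarging a box does not increase $d$.

Let $\sigma$ be non-special. If $K\subseteq\sigma$ met $\min_r\sigma$, we would have $\sigma\subseteq V$, and $\sigma$ would be special. So $\min_r\sigma$ is a core. It meets exactly those sub-boxes $\tau$ with $d(\tau)=d(\sigma)$. Thus the requirements of Lemma 4.1, including those on a level function, hold at $\sigma$. For special $\sigma$ they are (a) and (b). ∎

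#### 4.4.1 At Least Three Models

Let $\{0,1,2\}\subseteq X$, $n\ge3$ and $k=n-2$. Put
$$K=\{0,1\}^n,\qquad V=K\cup\{1,2\}^n\cup\{0,2\}^n.$$
Assign rank $0$ outside $V$, and rank $2$ to the constant histories $\mathbf0,\mathbf1,\mathbf2$. The other histories of $V$ get rank $3$ if they end in $1$, and rank $4$ if not. Let $[\;]$ agree with $[\;]_r$, except that $[K]=\{1\}$.

In each of the three cubes forming $V$, a proper sub-box that contains a constant history has that history as its only minimum. Hence there are steps
$$\mathbf1\to\mathbf0\to\mathbf2\to\mathbf1,$$
and the first is strict. By Lemma 2.3, the operator is not representable.

Declare $\sigma$ special if $\mathbf1\in\sigma\subseteq V$ and $0\in\sigma_i$ for some $i<n$. In such a box, $0$ and $2$ cannot occur in two different factors: since $n\ge3$, the box would then contain a history using all three values. It follows that $\sigma\subseteq K$ or $\sigma_n=\{1\}$. In both cases $\{\mathbf1\}$ is a core and $[\sigma]=\{1\}$, which gives (a).

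For (b), it remains to consider a non-special $\tau\subseteq\sigma$ that contains $\mathbf1$. Then $0\notin\tau_j$ for all $j<n$. As $\tau$ differs from $\sigma$ in at most $n-2$ factors, $\sigma\ne K$. Let $g$ be $\mathbf1$ with its $i$th entry changed to $0$, so that $g\in\sigma\setminus\tau$. We claim that $\{g\}$ is a core. This is clear if $\sigma_n=\{1\}$. Otherwise $\sigma\subsetneq K$, so $\mathbf0\notin\sigma$, and every history in $\sigma$ of rank at most $r(g)=3$ ends in $1$. Lemma 4.4 applies.

#### 4.4.2 Two Models and Four Observations

Let $X=\{0,1\}$, $n=4$ and $k=1$. Write histories as $(v;c)$ with $v\in X^3$. Two vectors are *adjacent* if they differ in exactly one place. Assign rank $2$ to $(000;0)$ and $(111;0)$, rank $3$ to $(v;1)$ for non-constant $v$, and rank $4$ to all other histories.

In this example, call a box special if it contains $(v;1)$ and $(w;1)$ for two adjacent non-constant vectors $v,w$. For special $\sigma$ put $[\sigma]=\{1\}$ and $d(\sigma)=1$. For other boxes put $[\sigma]=[\sigma]_r$, and let $d(\sigma)$ be the least rank. Then $d$ is a level function.

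The operator is not representable. Since $[X^4]=\{1\}$, a best history would have the form $(v;1)$. But $v$ is equal or adjacent to a constant vector $u$, and the span of $(v;1)$ and $(u;0)$ has value $\{0\}$. This contradicts Lemma 2.1.

To verify the conditions, it suffices to check (Cover$_1$) and to show that (R2) and (R3) give $\tau R\sigma$ only when $d(\tau)=d(\sigma)$. Inside a non-special $\sigma$ everything is computed from $r$, so Section 4.2 applies.

Let $\sigma$ be special. If (R2) applies, then $1\in\tau_n$, so $\tau$ is special. A patch of width one consists either of $\sigma$, in which case there is nothing to check, or of $\tau'=\sigma\setminus\tau$. Put $P=\sigma_1\times\sigma_2\times\sigma_3$.

- If $|P|=2$, both $\tau$ and $\tau'$ have value $\{1\}$.
- If $|P|=4$, then $P$ contains exactly one constant vector. The half of $\sigma$ that avoids it is special.
- If $|P|=8$, both halves are special.

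In each case (Cover$_1$) holds. Moreover, if $\tau$ is not special, then $[\tau']=[\sigma]$, so (R3) does not apply.

#### 4.4.3 Two Models and at Least Five Observations

Let $X=\{0,1\}$, $n\ge5$ and $k=n-3$. Write histories as $(x,y,z,t;c)$, where $y\in X^{n-4}$ and the other entries are in $X$. A star stands for all values. Let $V$ be the union of the boxes
$$K=(*,*,*,0;*),\quad S_1=(*,\mathbf0,0,*;*),\quad S_2=(1,*,0,*;*),\quad S_3=(1,\mathbf1,*,*;*).$$

Every box within $V$ lies in one of these four. Indeed, if it is not contained in $K$, its projection to $(x,y,z)$ lies in
$$\{(0,\mathbf0,0)\}\cup(1,*,0)\cup\{(1,\mathbf1,1)\}.$$
In this set, $(0,\mathbf0,0)$ is adjacent only to $(1,\mathbf0,0)$, and $(1,\mathbf1,1)$ only to $(1,\mathbf1,0)$.

Assign rank $0$ outside $V$, and the following ranks inside.

| Histories | Rank |
|---|---|
| $h^0=(1,\mathbf1,1,0;0)$ | 1 |
| $h^1=(1,\mathbf1,1,1;1)$, $h^2=(1,\mathbf1,0,1;0)$, $h^3=(1,\mathbf0,0,1;1)$ | 2 |
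| $h^4=(0,\mathbf0,0,1;0)$, and all of $N=\{f\in K\setminus S_2:e(f)=1\}$ | 3 |
| $g^2=(1,\mathbf1,0,0;0)$, $g^3=(1,\mathbf0,0,0;1)$ | 4 |
| the rest of $V$ | 5 |

Put $h^5=(0,\mathbf0,0,0;1)$. Then $h^5\in N$ and $K=\langle h^5,h^0\rangle$. Let $[\;]$ agree with $[\;]_r$, except that $[K]=\{0,1\}$.

For $0\le i\le4$, the histories $h^i$ and $h^{i+1}$ have different endpoints, and $r(h^i)\le r(h^{i+1})$. All other members of their span have rank greater than $r(h^{i+1})$. Hence $h^i\to h^{i+1}$, and the step $h^0\to h^1$ is strict. Every proper sub-box of $K$ containing $h^0$ has value $\{0\}$, so there is also a step $h^5\to h^0$. By Lemma 2.3, the operator is not representable.

Call the following sets *seeds*:
$$\{h^0\},\qquad\{h^2,g^2\},\qquad\{h^3,g^3\},\qquad\{h^5,f\},$$
where $f$ is any history obtained from $h^5$ by changing one of its first $n-2$ entries. The members of a seed share their endpoint. Declare a box within $V$ special if it contains a seed.

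For each special $\sigma$, we verify (b) and show that $[\sigma]$ is the set of endpoints of the seeds contained in $\sigma$. The latter implies (a). Observe that (b) holds as soon as each member of some seed in $\sigma$ forms a one-element core.

*Case 1: $\sigma=K$.* Seeds with both endpoints occur. A proper sub-box containing $h^0$ has value $\{0\}$. A proper sub-box containing $h^5$ has its minima in $N$, so it has value $\{1\}$. Thus $\{h^0,h^5\}$ is a core. A sub-box differing from $K$ in at most $n-3$ factors keeps one of its first $n-2$ factors equal to $X$. If it meets this core, it therefore contains a seed.

*Case 2: $h^0\in\sigma\ne K$.* Then $\sigma\subsetneq K$ or $\sigma\subseteq S_3$. So $\sigma$ contains neither $h^3$ nor $h^5$, and all its seeds end in $0$. Its value is $\{0\}$, and the seed $\{h^0\}$ is a core.

*Case 3: $\sigma\subseteq S_1$.* The possible seeds are $\{h^3,g^3\}$ and $\{h^5,g^3\}$. The only history in $S_1$ that ends in $0$ and has rank below $5$ is $h^4$. A sub-box containing $h^3$ has value $\{1\}$. A sub-box containing $g^3$ but not $h^3$ has $t=0$ throughout, so it misses $h^4$ and also has value $\{1\}$. Hence $[\sigma]=\{1\}$, and $\{g^3\}$ is a core. If $h^3\in\sigma$, then $\{h^3\}$ is a core as well. Otherwise $h^5\in\sigma$ and $h^4\notin\sigma$, and $\{h^5\}$ is a core.

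*Case 4: $\sigma\subseteq S_2$.* The possible seeds are $\{h^j,g^j\}$ for $j=2,3$. So $t$ takes both values in $\sigma$, and $h^j\in\sigma$ iff $g^j\in\sigma$. The ranks in $S_2$ are $2$ on $h^2,h^3$, then $4$ on $g^2,g^3$, and $5$ elsewhere. Thus $\sigma\cap\{h^2,h^3\}$ is a core, and $[\sigma]$ is as claimed.

The set $\sigma\cap\{g^2,g^3\}$ is also a core. For if a sub-box meets it, the minima of that sub-box are either the $g^j$ it contains or exactly the corresponding $h^j$. A sub-box meeting both cores has both values of $t$, so it contains a seed.

*Case 5: none of the above.* If $\sigma\subseteq S_3$, its seed must be $\{h^2,g^2\}$. Since $h^0\notin\sigma$, we would then have $z=0$ throughout, which is Case 4. So $\sigma\subseteq K\setminus\{h^0\}$, and its seeds have the form $\{h^5,f\}$. Its value is $\{1\}$, and every member of $\sigma\cap N$ forms a one-element core. As $\sigma\not\subseteq S_1$, it contains a seed $\{h^5,f\}$ with $f\ne g^3$. Both members of this seed lie in $N$.

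Lemma 4.4 applies. This completes the proof of Theorem 4.1. ∎

### 4.5 The Patch-Free Conditions

The question at the end of [BLS, Section 3.4] concerns their Suggested Theorem 3.1, taken with the relation of their Definition 3.6. For length $n$, that relation is the relaxed $R_1$. Apart from $[\sigma]\subseteq\sigma_n$, the conditions are the relaxed (Cover$_1$) and:

> **(Loop′)** If $\sigma,\sigma'$ differ in at most one factor and $\sigma R^*\sigma'$, then $[\sigma]\subseteq[\sigma\cup\sigma']$.

**Corollary 4.1.** For finite $X$ and $n\ge2$, these conditions characterize the representable operators iff $n=2$, or $|X|=1$, or $(n,|X|)=(3,2)$.

*Proof.* By Theorem 4.1, it suffices to show that (Loop′) is equivalent to the relaxed (Loop$_1$).

Assume (Loop′), and let $\tau\subseteq\sigma$ with $\tau R^*\sigma$. Enlarge one factor at a time, obtaining $\tau=\tau^0\subseteq\dots\subseteq\tau^n=\sigma$. Then $\tau^jR\,\tau R^*\sigma R\,\tau^{j+1}$, so $[\tau^j]\subseteq[\tau^{j+1}]$ for each $j<n$.

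Assume (Loop$_1$), let $\sigma,\sigma'$ be as in (Loop′), and put $\rho=\sigma\cup\sigma'$. If they differ in the last factor, (R2) gives $\sigma R\rho$ or $\sigma'R\rho$. Otherwise either $[\rho]=[\sigma]$ or $\sigma'R\rho$. So $[\rho]=[\sigma]$ or $\sigma R^*\rho$, and in both cases $[\sigma]\subseteq[\rho]$. ∎

The case $(3,2)$ was checked by computer in [BLS]. Section 4.3 gives a proof of it, and Section 4.4 shows that the conditions become incomplete as soon as either parameter grows.

## 5 Conclusion

On a domain that contains spans, comparisons between two histories determine exactly which well-founded rankings represent an operator satisfying (Span). This gives representation theorems in every cardinality, with and without inertia. In finite universes with $n\ge3$, the conditions of Berger, Lehmann and Schlechta need patches of width exactly $n-1$ when there are at least three models, and $n-2$ when there are two. We have not characterized representability by rankings that are not well-founded, nor treated observations restricted to single formulas of an infinite language.
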